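# Copy or Memorize: The Necessary Complexity of Feedforward Networks That Learn From a Sigmoid Network

Claude

*Autonomous unpublished manuscript*

***Abstract*—Huang showed that about $2\sqrt{3N}$ sigmoid neurons in two hidden layers can learn any $N$ scalar targets with arbitrarily small error. This paper determines what is needed when the targets come from a sigmoid network, the teacher, whose weights satisfy an explicit generic condition. For almost all inputs there are only two possibilities. Either the learning network has at least $N$ adjustable weights, as it would need for pure noise, or it has consecutive blocks of layers, one for each layer of the teacher, each with at least as many neurons as that layer. The learning network may have any depth, any forward connections, unbounded weights, and most of the usual activation functions. Consequently, in fixed input dimension $n$, the samples of a teacher with $H$ hidden neurons require $\Theta(\min\{H,\sqrt N\})$ hidden neurons, and exactly $H$ once $N\ge (H+n+2)^2/2$. For sigmoid networks of the teacher's depth, vanishing training error also forces recovery of the teacher's hidden neurons.**

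***Index Terms*—Identifiability, learning capability, lower bounds, network compression, storage capacity, two-hidden-layer feedforward networks (TLFNs).**

## I. Introduction

How large must a network be in order to learn a given data set? For $N$ arbitrary samples with scalar targets, the order of the answer is known. Tamura and Tateishi [2] used a two-hidden-layer feedforward network (TLFN) with $N/2+3$ hidden neurons, and Huang [1] reduced this to about $2\sqrt{3N}$. The same order holds for other activation functions [3], [4]. It cannot be improved, because $N$ unrelated real targets require $N$ weights [4].

That lower bound says little about targets that follow a law. The standard model of a law is another network, called the *teacher*. The network that learns is then called the *student*. A teacher with one input and one layer of $H$ neurons has only $3H+1$ parameters, and a student with $O(\sqrt H)$ neurons has more weights than that. Counting therefore leaves room for Huang's square-root saving to apply to the teacher itself.

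This raises the question: can a student exploit the law behind the data without being as large as the teacher?

We prove that, in the setting of [1], it cannot. A student that learns $N$ samples with fewer than $N$ weights must have room for the whole teacher, layer by layer (Theorem 3.1). Extra depth saves no neuron, and extra width saves no layer. For example, take 10 000 random inputs in $\mathbf R$.

- If the teacher is $\sum_{j=1}^{138}g(\sqrt{p_j}\,x)$, where $g$ is the sigmoid and $p_j$ is the $j$th prime, no sigmoid network of any depth learns the samples with 137 hidden neurons.
- If the teacher is the three-neuron chain $g(g(g(x)))$, every standard TLFN needs more than 196 hidden neurons. Huang's network learns *arbitrary* targets with at most 350.

The closest earlier results concern identifiability. Sussmann [5], Fefferman [6], and Vlačić and Bölcskei [7] showed that a nondegenerate sigmoid network is determined, up to symmetries, by the function it computes. Dimension arguments such as Sontag's [8] transfer statements of this kind to finitely many exact samples. Our problem differs in two ways.

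First, the error need only be arbitrarily small, so the weights may tend to infinity, as Huang's quantizer factors do. The functions computed by a fixed architecture do not form a closed set [9]. Their limits include steps, exponentials and products, and identifiability theorems do not apply to them. Second, the student may use activation functions other than the teacher's.

Depth separation theorems [10], [11] work at fixed accuracy, but for specially constructed targets. Ours works at arbitrarily high accuracy, for almost every teacher of every shape, and is exact in both width and depth.

The proof treats limits of networks as residues in a valued differential field, in the sense of [14]. Chains of linear differential equations were used for depth lower bounds by Grigoriev [12]. The hierarchy that they generate was separated by Jiménez-Pastor, Pillwein and Singer [13]. The main step here is that each layer of a student climbs at most one level of this hierarchy, even when its weights diverge.

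Section II fixes the model and lists the results that we quote. Section III proves the main theorem, and Section IV derives the neuron counts. Section V treats the recovery of hidden neurons and generalization. Section VI concludes.

## II. Preliminaries

### A. Learning N Samples of a Teacher

Let $g(u)=1/(1+e^{-u})$. The teacher has $n$ inputs, $L\ge1$ hidden layers of widths $H_1,\dots,H_L$, and one linear output. Put $H=\sum_i H_i$ and $h_{0m}=x_m$. Its net inputs, hidden outputs and output are

$$v_{ij}=\sum_m a_{ijm}h_{i-1,m}+b_{ij},\qquad h_{ij}=g(v_{ij}),\qquad f=v_{L+1,1}.$$

Throughout, the teacher is *nonresonant*: for each input neuron and each hidden neuron, the outgoing weights are linearly independent over the rationals. Equivalently:

**(P)** In every nontrivial rational combination of the net inputs of layer $i$, every neuron of layer $i-1$ has a nonzero coefficient.

This holds for almost all weights. It also holds when the weights are square roots of distinct primes. The biases are arbitrary.

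The student has $K$ hidden layers of widths $Q_1,\dots,Q_K$ and one linear output $y_{\mathbf w}$. Put $Q=\sum_l Q_l$. A neuron may receive connections from the inputs and from *all* earlier layers, so every feedforward network is included. The vector $\mathbf w\in\mathbf R^W$ lists the adjustable weights and biases. Any others are frozen. The student is fixed before the inputs are drawn, but it may be tailored to the teacher.

Each hidden neuron has its own activation function. An activation has *order $r$* if $\mathbf R$ splits into finitely many points and open intervals, on each interval of which it equals $R(u,\psi_1(u),\dots,\psi_r(u))$, where

$$\psi_j'=\alpha_{j0}+\alpha_{j1}\psi_1+\dots+\alpha_{jj}\psi_j. \tag{1}$$

Here $R$ and the $\alpha_{jm}(u)$ are real rational functions whose denominators do not vanish there. The sigmoid, tanh, arctan, Gaussian, SiLU, ELU, threshold and ReLU functions have order one. GELU has order two. Softplus can be written as two neurons of order one joined by a frozen weight.

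The student *learns* the samples $(\mathbf x_j,f(\mathbf x_j))$, $j=1,\dots,N$, if the *training error* $\max_j|y_{\mathbf w}(\mathbf x_j)-f(\mathbf x_j)|$ can be made arbitrarily small. "Almost all inputs" refers to Lebesgue measure on $\mathbf R^{nN}$.

### B. Definable Sets

*Definable* means definable, with real parameters, in the Pfaffian closure of the real field. This structure is o-minimal, contains the exponential function, and contains the antiderivatives of its continuous functions of one variable [15]. All the networks above are therefore definable in their inputs and weights. So is every set described from them by a first-order formula. We use the following facts.

**(O1)** A definable set of positive measure has an interior point. A definable function is $C^1$ outside a set of lower dimension, and in one variable it is piecewise monotone and continuous [16].

**(O2)** The members of a definable family of subsets of $\mathbf R$ have a bounded number of connected components. A definable family of nonempty sets has a definable choice function [16].

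**(O3)** For a definable $S\subset\mathbf R^W\times\mathbf R^d$ there is a constant $c$ with this property. For any $M$ points $\mathbf z_j\in\mathbf R^d$, the conditions $(\mathbf w,\mathbf z_j)\in S$ take at most $cM^W$ truth patterns as $\mathbf w$ varies [17].

### C. Differential Fields

Fix $\tau_0\in\mathbf R$. Let $\mathcal H$ be the ordered differential field of germs of definable functions of $\tau$ as $\tau\to\tau_0^+$. Let $\Omega$ be a differential closure of $\mathcal H$. It is algebraically closed, its constants are $\mathbf C$, and every linear differential equation over $\Omega$ has a full set of solutions in $\Omega$ [18].

Let $k$ be a differential subfield of $\Omega$. An element of $\Omega$ is *holonomic over $k$* if it satisfies a nontrivial homogeneous linear differential equation with coefficients in $k$. These elements form a $k$-algebra. We write $D(k)$ for its field of fractions. In the next three facts, $k\supset\mathbf C$.

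**(D1)** (Ax [19].) Suppose that $z_j\ne0$ and $z_j'=u_j'z_j$ for $j=1,\dots,d$. If no nontrivial rational combination of the $u_j$ is constant, then $\mathbf C(u_1,z_1,\dots,u_d,z_d)$ has transcendence degree at least $d+1$ over $\mathbf C$.

**(D2)** (Kolchin [20].) Suppose that $z_j\neq0$ and $z_j'/z_j\in k$. If the $z_j$ are algebraically dependent over $k$, then $\prod_j z_j^{n_j}\in k$ for some integers $n_j$, not all zero.

**(D3)** (Picard–Vessiot theory [21, Ch. 1].) Let $k$ be algebraically closed. Let $E$ be the differential field generated over $k$ by all solutions of finitely many homogeneous linear equations over $k$. The differential automorphisms of $E$ over $k$ form a connected algebraic group $G$ over $\mathbf C$. Its fixed field is $k$, and stabilizers of elements are Zariski closed.

The next lemma says that one round of linear equations cannot produce an iterated exponential. It is a form of the principle behind [13].

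*Lemma 2.1:* Let $k\supset\mathbf C$ be an algebraically closed differential subfield of $\Omega$, of finite transcendence degree over $\mathbf C$. If $u$ and $z\ne0$ are algebraic over $D(k)$ and $z'=u'z$, then $u'\in k$.

*Proof:* Choose $E$ as in (D3) whose algebraic closure $E^a$ contains $u$ and $z$. Let $\Sigma$ be the set of elements that are both a derivative and a logarithmic derivative of elements of $E^a$. Since $E^a$ has finite transcendence degree over $\mathbf C$, (D1) shows that $\Sigma$ spans a finite-dimensional rational space. Hence $\Sigma$ is countable.

Every member of $G$ extends to a differential automorphism of $E^a$, which preserves $\Sigma$. Since $u'\in\Sigma$, the minimal polynomial of $u'$ over $E$ has a countable orbit under $G$. Its stabilizer is a closed subgroup of countable index. A connected complex algebraic group is not a countable union of proper closed subsets, so the stabilizer is $G$. The polynomial therefore has coefficients in $k$, and $u'\in k$. □

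## III. Necessary Architecture of Feedforward Networks

*Theorem 3.1:* Fix a nonresonant teacher and a student with $W$ adjustable weights and activations of order $r$. Let $N>W$. For almost all inputs, if the student learns the $N$ samples, then there are indices $0=l_0<l_1<\dots<l_L\le K$ with

$$r\,(Q_{l_{i-1}+1}+\dots+Q_{l_i})\ \ge\ H_i,\qquad i=1,\dots,L. \tag{2}$$

Conversely, suppose that (2) holds with $r=1$, the student is sigmoid, and all its permitted connections and biases are adjustable. Then it can compute $f$ exactly.

For the converse, let $H_i$ neurons of the $i$th block play the teacher's $i$th layer, and set all unused weights to zero. The rest of this section proves (2).

### A. From N Samples to an Arc

An *arc* is a curve $\gamma(\tau)=\mathbf z+(\tau,\tau^2,\dots,\tau^n)$, with $\mathbf z\in\mathbf R^n$ and $\tau$ in an interval $[\tau_0,\tau_1]$ of positive length.

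Let $A(\mathbf w,\epsilon)\subset\mathbf R^n$, for $\mathbf w\in\mathbf R^W$ and $0<\epsilon<1$, be a definable family that increases with $\epsilon$. Call $(\mathbf x_1,\dots,\mathbf x_N)$ *captured* if for every $\epsilon$ some $A(\mathbf w,\epsilon)$ contains all the $\mathbf x_j$.

*Lemma 3.1:* Let $N>W$, and suppose that the captured tuples have positive measure. Then there are an arc and a definable map $\epsilon\mapsto\mathbf w(\epsilon)$ such that $A(\mathbf w(\epsilon),\epsilon)$ contains the arc for every $\epsilon$.

*Proof:* The captured tuples form a definable set, which has an interior point by (O1). Hence there are arcs $\gamma_1,\dots,\gamma_N$ on an interval $[0,s]$ such that every tuple with its $j$th point on $\gamma_j$ is captured. By (O2), the sets $\{\tau\in[0,s]:\gamma_j(\tau)\in A(\mathbf w,\epsilon)\}$ have at most $\kappa$ components, for some constant $\kappa$.

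Take a grid of $M$ points in $[0,s]$, and fix $\epsilon$. By (O3), the sets $A(\mathbf w,\epsilon)$ cut out at most $c(NM)^W$ patterns on the $NM$ grid points of the arcs. The constant $c$ is independent of $\epsilon$ and $M$. Each of the $M^N$ grid tuples is contained in some pattern.

Since $N>W$, we can fix $M$ with $M^N>c(NM)^W\kappa^N$. Some pattern then contains more than $\kappa$ grid points of one arc, and two of them lie in the same component. Thus some $A(\mathbf w,\epsilon)$ contains the piece of an arc between two consecutive grid points.

There are finitely many such pieces, so one of them occurs for arbitrarily small $\epsilon$. By monotonicity it occurs for every $\epsilon$. Definable choice gives $\mathbf w(\epsilon)$. □

By an *approximating family* we mean an arc $\gamma$ and a definable map $\mathbf w(\epsilon)$ such that $|y_{\mathbf w(\epsilon)}-f|<\epsilon$ on $\gamma$ for all $\epsilon$. In the next two subsections such a family is fixed, and all neurons are evaluated at $\gamma(\tau)$.

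### B. Limits of the Student's Layers

Say that a property of $(\tau,\epsilon)$ holds *eventually* if, for every $\tau>\tau_0$ close enough to $\tau_0$, it holds for all small enough $\epsilon>0$. By o-minimality, every definable property or its negation holds eventually. A definable set of dimension less than two is eventually avoided.

The definable functions $p(\tau,\epsilon)$, identified when they eventually agree, therefore form an ordered field $\mathcal G$ with derivation $p'=\partial p=\partial p/\partial\tau$. It contains $\mathcal H$ and the field $\mathcal C$ of functions of $\epsilon$ alone.

By (O1), $\bar p(\tau)=\lim_{\epsilon\to0^+}p(\tau,\epsilon)$ exists in $[-\infty,\infty]$. Let $\mathcal O$ be the ring of those $p$ for which this limit is finite for all $\tau>\tau_0$ near $\tau_0$. Then $p\mapsto\bar p$ is a ring homomorphism $\mathcal O\to\mathcal H$. If $p\in\mathcal O$ and $\bar p\ne0$, then $1/p\in\mathcal O$. If $p\notin\mathcal O$, then $1/p$ has limit zero.

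*Lemma 3.2:* If $p\in\mathcal O$, then $p'\in\mathcal O$ and $\overline{p'}=(\bar p)'$.

*Proof:* Subtracting $\bar p$, we may assume that $\bar p=0$. Suppose that $p'$ does not have limit zero. After a change of sign, there are $c>0$ and an interval $J$ near $\tau_0$ on which $\bar p=0$ and $\lim_\epsilon p'>c$.

Choose a definable $\eta(\tau)>0$ such that $p$ is $C^1$ and $p'>c$ at every $(\tau,\epsilon)$ with $\tau\in J$ and $\epsilon<\eta(\tau)$. On some subinterval $[\sigma_1,\sigma_2]$ the function $\eta$ is continuous, and so has a positive minimum. Then $p(\sigma_2,\epsilon)-p(\sigma_1,\epsilon)\ge c(\sigma_2-\sigma_1)$ for all small $\epsilon$. This contradicts $\bar p=0$. □

For a differential subfield $F\subset\mathcal G$, the limits of the elements of $F\cap\mathcal O$ thus form a differential subfield $\bar F\subset\mathcal H$.

To *normalize* a nontrivial relation with coefficients in $F$, divide it by a coefficient of largest absolute value. All coefficients then lie in $\mathcal O$ and one equals $1$. A normalized relation among elements of $\mathcal O$ therefore gives a nontrivial relation over $\bar F$ among their limits. In particular,

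$$\operatorname{trdeg}(\overline{F^+}/\bar F)\le\operatorname{trdeg}(F^+/F)\qquad\text{for }F\subset F^+. \tag{3}$$

The next lemma controls the cancellations that diverging weights can produce within one layer.

*Lemma 3.3:* Let $F\subset\mathcal G$ be a differential subfield. Let $\psi_1,\dots,\psi_d\in\mathcal G$ satisfy $\psi_j'\in F+F\psi_1+\dots+F\psi_j$. Put $B=F[\psi_1,\dots,\psi_d]$, and let $F^+$ be its field of fractions.

1. If $p\in B\cap\mathcal O$, then $\bar p$ is holonomic over $\bar F$.
2. $\overline{F^+}\subset D(\bar F)$.

*Proof:* List the monomials in the $\psi_j$ in graded lexicographic order, with $\psi_1<\dots<\psi_d$. Let $V_m$ be the $F$-span of the first $m$ monomials, with $V_0=0$. Each $V_m$ is closed under $\partial$, the quotient $V_m/V_{m-1}$ has dimension at most one, and $B=\bigcup_m V_m$.

If $p\in V_m$, its derivatives are linearly dependent over $F$. Normalizing and using Lemma 3.2 proves part 1.

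For part 2, we first show that

$$q'/q\in F+\mathcal O\qquad\text{for every nonzero }q\in B. \tag{4}$$

Use induction on the $m$ for which $q\in V_m\setminus V_{m-1}$. There is $\nu\in F$ with $q_1=q'-\nu q\in V_{m-1}$. Put $s=q_1/q=q'/q-\nu$. If $s\in\mathcal O$, then (4) holds. This includes the case $m=1$.

Otherwise $1/s$ has limit zero, and by Lemma 3.2 so has $s'/s^2=-(1/s)'$. We have $q_1'/q_1=s'/s+s+\nu$, so the induction hypothesis gives

$$s+s'/s=t+o,\qquad t\in F,\quad o\in\mathcal O.$$

Dividing by $s$ shows that $t/s$ has limit $1$. Its logarithmic derivative $t'/t-s'/s$ therefore lies in $\mathcal O$. Hence $s\in t-t'/t+\mathcal O$, which proves (4).

Now let $a=p/q\in\mathcal O$ with $p,q\in V_m$. By (4), write $q'/q=\nu+\mu$ with $\nu\in F$ and $\mu\in\mathcal O$. The operator $\partial-\nu$ preserves $V_m$, so there is a normalized relation $\sum_j c_j(\partial-\nu)^jp=0$ over $F$. Since $(\partial-\nu)(qb)=q(\partial+\mu)b$ for every $b$, it follows that $\sum_jc_j(\partial+\mu)^ja=0$. Taking limits,

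$$\sum_j\bar c_j(\partial+\bar\mu)^j\bar a=0.$$

Choose a nonzero $z\in\Omega$ with $z'=\bar\mu z$. Then $\sum_j\bar c_j\partial^j(z\bar a)=0$, so $z\bar a$ is holonomic over $\bar F$. The same argument with $p=q$ shows that $z$ is holonomic. Thus $\bar a\in D(\bar F)$. □

We now attach a field to each layer of the student. Put $F_0=\mathcal C(\tau)$, which contains the inputs and all weights. Suppose that $F_{l-1}$ contains the outputs of the first $l-1$ layers. The net input $u$ of a neuron in layer $l$ then lies in $F_{l-1}$.

Eventually $u$ stays in one piece of the neuron's activation function. If that piece is a point, the output is a real constant. Otherwise adjoin $\psi_1(u),\dots,\psi_r(u)$. Doing this for all neurons of the layer gives a field $F_l$ that contains their outputs. By (1), it is a differential field, and Lemma 3.3 applies to $F_{l-1}\subset F_l$.

Let $k_l$ be the algebraic closure of $\bar F_l$ in $\Omega$. Since $\bar{\mathcal C}=\mathbf R$, inequality (3) shows that $k_0$ is the algebraic closure of $\mathbf C(\tau)$. From (3), Lemma 3.3 and $\bar y=f$ we obtain

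$$\operatorname{trdeg}(k_l/k_{l-1})\le rQ_l,\qquad k_l\text{ is algebraic over }D(k_{l-1}),\qquad f\in k_K. \tag{5}$$

### C. Locating the Teacher's Layers

Along the arc, the teacher's net inputs and outputs are elements of $\mathcal H$. Put $z_{ij}=e^{-v_{ij}}$, so that $h_{ij}=1/(1+z_{ij})$.

*Lemma 3.4:*

1. The $H$ outputs $h_{ij}$ are algebraically independent over $\mathbf C(\tau)$.
2. Let $1\le i\le L$ and $v=c_0+\sum_{j=1}^{H_i}c_jh_{ij}$, where the coefficients are real and $c_1,\dots,c_{H_i}$ are nonzero. If an algebraically closed differential subfield $k\supset\mathbf C(\tau)$ contains $v'$, it contains all outputs of layers $1,\dots,i$.

*Proof:* 1) Assume independence for the hidden layers below $i$. Take a nontrivial rational combination of net inputs from layers $1,\dots,i$, and let $s$ be the last layer that occurs. If $s=1$, the combination is a nonconstant polynomial in $\tau$, by (P). If $s>1$, it involves $h_{s-1,1}$ by (P), and it is nonconstant by the induction hypothesis.

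By (D1), these net inputs and their exponentials generate a field of transcendence degree at least $1+H_1+\dots+H_i$. That field lies in the one generated over $\mathbf C$ by $\tau$ and the outputs of layers $1,\dots,i$. This completes the induction.

2) Let $\alpha,\beta$ range over the $S=H_1+\dots+H_i$ neurons of these layers, and let $T=\mathbf C(\tau)(h_\alpha)_\alpha$. By part 1, we may define derivations $\Theta_\alpha$ of $T$ over $\mathbf C(\tau)$, layer by layer, by

$$\Theta_\alpha h_\beta=h_\beta(1-h_\beta)\big(\Theta_\alpha v_\beta+\mathbf 1_{\alpha=\beta}\big).$$

Thus $\Theta_\alpha$ acts as differentiation in the bias of $\alpha$. Writing $z_\beta=e^{-v_\beta}$, a direct calculation gives $[\Theta_\alpha,\partial]z_\beta=-z_\beta[\Theta_\alpha,\partial]v_\beta$. By induction over the layers, $\Theta_\alpha$ commutes with $\partial$.

Put $\delta_\alpha=\Theta_\alpha v$. In layer $i$ we have $\delta_\alpha=c_\alpha h_\alpha(1-h_\alpha)$. In earlier layers the chain rule gives

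$$\delta_\alpha=h_\alpha(1-h_\alpha)\sum_\beta a_{\beta\alpha}\delta_\beta,$$

where $\beta$ runs over the next layer and $a_{\beta\alpha}\ne0$ is the weight from $\alpha$ to $\beta$.

The constant $1$ and the $\delta_\alpha$ are linearly independent over $\mathbf C$. To see this, descend through the layers. If independence holds for the later layers, the sum above is a nonzero polynomial in their outputs. Then $\delta_\alpha$ involves $h_\alpha$, and no other $\delta$ of the same or a later layer does.

The $\delta_\alpha'$ are therefore linearly independent over $\mathbf C$, and their Wronskian is nonzero:

$$\det\big(\Theta_\alpha\partial^m v\big)_{\alpha,\ 1\le m\le S}=\det\big(\partial^m\delta_\alpha\big)_{\alpha,\ 1\le m\le S}\ne0.$$

By the Jacobian criterion, $\partial v,\dots,\partial^Sv$ are algebraically independent over $\mathbf C(\tau)$. They form a transcendence basis of $T$ and lie in $k$. Hence $T\subset k$. □

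Let $l_i$ be the least $l$ such that $k_l$ contains all outputs of the teacher's first $i$ layers, with $l_0=0$. By (5) and Lemma 3.4 with $v=f$, these indices exist and are at most $K$.

*Lemma 3.5:* For $0\le i<L$, the $H_{i+1}$ elements $z_{i+1,j}$ are algebraically independent over $k_{l_i}$. In particular, $l_{i+1}>l_i$.

*Proof:* For $i=0$ this follows from Lemma 3.4. Let $i\ge1$. By induction, $l_i\ge1$.

The logarithmic derivatives of the $z_{i+1,j}$ lie in $k_{l_i}$. If these elements were dependent, (D2) would give a nontrivial integer combination $v$ of the $v_{i+1,j}$ with $e^{v}\in k_{l_i}$. We also have $v\in k_{l_i}$. By (5) and Lemma 2.1, $v'\in k_{l_i-1}$.

By (P), every $h_{ij}$ has a nonzero coefficient in $v$. Lemma 3.4 then puts the first $i$ layers in $k_{l_i-1}$, contrary to the choice of $l_i$. □

*Proof of Theorem 3.1:* Suppose that the student learns the samples for a set of inputs of positive measure. Apply Lemma 3.1 to

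$$A(\mathbf w,\epsilon)=\{\mathbf x:|y_{\mathbf w}(\mathbf x)-f(\mathbf x)|<\epsilon\}.$$

This gives an approximating family. Lemma 3.5 and (5) then give

$$H_i\le\operatorname{trdeg}(k_{l_i}/k_{l_{i-1}})\le r\,(Q_{l_{i-1}+1}+\dots+Q_{l_i}).\qquad\square$$

## IV. Storage Capacity

By Theorem 3.1, a student that fails (2) can store at most $W$ random samples of the teacher. This is the same bound as for unrelated targets. We now express it in neurons.

*Corollary 4.1:* For almost all inputs, the least number $Q^*$ of hidden neurons in a sigmoid feedforward network that learns $N$ samples of a nonresonant teacher satisfies

$$\min\{H,\ \sqrt{2N}-n-2\}\ \le\ Q^*\ \le\ \min\{H,\ 2\sqrt{3N}+4\}.$$

In particular, $Q^*=H$ when $N\ge(H+n+2)^2/2$.

*Proof:* There are countably many architectures, so Theorem 3.1 holds for all of them outside one null set. If $Q<H$, then (2) fails, and learning requires

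$$N\le W\le(Q+1)(n+1)+\tfrac12Q(Q+1)\le\tfrac12(Q+n+2)^2.$$

For the upper bound, use either the teacher or Huang's network [1]. With $d$ groups of samples, the latter has $\lceil N/d\rceil+3d$ hidden neurons. Take $d=\lceil\sqrt{N/3}\,\rceil$. □

*Corollary 4.2:* For almost all inputs, a student with fewer hidden layers than the teacher needs $W\ge N$ to learn $N$ samples. In particular, if $L\ge3$, every standard sigmoid TLFN that learns them has more than $2\sqrt N-n-3$ hidden neurons.

*Proof:* Condition (2) requires $K\ge L$. A standard TLFN has

$$W=Q_1Q_2+(n+1)Q_1+2Q_2+1<(Q_1+2)(Q_2+n+1)\le\tfrac14(Q+n+3)^2.\qquad\square$$

Thus Huang's construction is asymptotically within a factor $\sqrt3$ of the best TLFN, even on data produced by three neurons.

The threshold $N>W$ is sharp. Take one hidden layer of $N$ frozen, linearly independent sigmoid neurons and adjust only the $N$ output weights. This student learns almost any $N$ samples, and it fails (2) whenever $L\ge2$.

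Some condition on the teacher is also necessary. If all $H$ neurons of a one-hidden-layer teacher share one input weight vector, then $f$ is a rational function of degree at most $H$ in a single exponential. The Paterson–Stockmeyer scheme [22] computes it with $O(\sqrt H)$ exponential, squaring and reciprocal neurons, all of order one.

Irrational weights are not essential, however. For a given student, sample size and teacher architecture, the teacher parameters for which the conclusion of Theorem 3.1 fails form a definable null set. Such a set is nowhere dense, so the conclusion holds on an open dense set of teachers.

## V. Hidden Neurons and Generalization

In this section the student is sigmoid and has the teacher's depth, $K=L$. We show that it must reproduce the teacher's individual neurons.

### A. Recovery of Hidden Neurons

*Theorem 5.1:* Let the student have any widths and $W$ adjustable weights. For almost all inputs and every $\eta>0$, there is $\epsilon>0$ with the following property. If the training error is below $\epsilon$, then at all but at most $W$ samples, every hidden net input of the teacher agrees within $\eta$, up to sign, with a net input in the same layer of the student.

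The proof separates neurons by their poles, as do the identifiability proofs [6], [7]. Here the poles are taken in an algebraic sense, which allows us to pass to limits.

*Lemma 5.1:* Let $k\supset\mathbf C$ be an algebraically closed differential subfield of $\Omega$. Let $U$ be the set of positive $u\in\mathcal H\cap k$ with $e^{-u}\notin k$. No nontrivial $k$-linear combination of the elements $g^{(s)}(u)$, for $u\in U$ and $s\ge0$, is holonomic over $k$.

*Proof:* Let $p$ be such a combination. Let $u$ be the largest of the arguments $\tilde u$ that occur in it. Extend $e^{-u}$ to a transcendence basis over $k$, chosen among the $e^{-\tilde u}$. Let $\tilde k$ be the algebraic closure of the field generated over $k$ by the other basis elements. It is a differential field.

By (D2), each $e^{-\tilde u}$ equals $c\,e^{-\rho u}$, with $\rho$ rational and $c$ a positive element of $\mathcal H\cap\tilde k$. Let $M$ be a common denominator of the numbers $\rho$, and put $Y=e^{-u/M}$. Then $Y$ is transcendental over $\tilde k$, and $p\in\tilde k(Y)$.

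Let $\omega$ be a primitive $2M$th root of unity. Suppose that $1+e^{-\tilde u}=1+cY^{M\rho}$ vanishes at $Y=\omega$. Then $c$ is a positive root of unity, so $c=1$ and $\rho$ is an odd integer. Hence $\tilde u=\rho u$, and $0<\tilde u\le u$ forces $\tilde u=u$.

So only the terms with argument $u$ can have a pole at $\omega$. Since $g^{(s)}$ is a polynomial of degree $s+1$ in $g$, the pole of $g^{(s)}(u)$ has order exactly $s+1$. Therefore $p$ has a pole at $\omega$.

Finally, $Y'=-u'Y/M$, and $u'\ne0$ because $e^{-u}\notin k$. Each differentiation thus raises the order of the pole by one. The derivatives of $p$ are consequently linearly independent over $k$. □

*Lemma 5.2:* In every approximating family, each hidden net input $v_{ij}$ of the teacher equals $\pm\bar u$ for some net input $u\in\mathcal O$ in layer $i$ of the student.

*Proof:* Since $K=L$, Lemma 3.5 gives $l_i=i$. We descend from $i=L$. Suppose that a net input $y\in\mathcal O$ in layer $i+1$ of the student has limit $\pm v_{i+1,1}$. For $i=L$ this is true of the output. Put $F=F_{i-1}$ and $k=k_{i-1}$, and let $U$ be as in Lemma 5.1. Using $g(-u)=1-g(u)$, write

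$$y=y_0+\sum_jc_jg(u_j),\qquad y_0,c_j,u_j\in F,\quad u_j\ge0,$$

where the $u_j$ are the distinct absolute values of the student's net inputs in layer $i$.

Call $j$ *active* if $u_j\in\mathcal O$ and $\bar u_j\in U$. Let $y_1$ be the sum of $y_0$ and the inactive terms. Let $q$ be the product of $1+e^{-u_j}$ over the inactive $j$. Then $q\in\mathcal O$, its limit is a nonzero element of $k$, and $qy_1$ is a polynomial over $F$ in the $e^{-u_j}$. By part 1 of Lemma 3.3,

$$a\in F\ \text{ and }\ ay_1\in\mathcal O\quad\Longrightarrow\quad\overline{ay_1}\text{ is holonomic over }k. \tag{6}$$

Group the active $u_j$ by their limits. Consider a group $u_1,\dots,u_d$ with limit $\bar u$. Newton's interpolation formula writes each $g(u_j)$ as an $F$-linear combination of the divided differences $g[u_1,\dots,u_s]$, $s\le d$. These have limits $g^{(s-1)}(\bar u)/(s-1)!$. Hence

$$y=y_1+\sum_m a_mb_m,\qquad a_m\in F,\quad b_m\in\mathcal O,$$

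where the $\bar b_m$ are nonzero multiples of distinct members of the family in Lemma 5.1.

If some $a_m$ were not in $\mathcal O$, we could divide by the one of largest absolute value and take limits. By (6), a nontrivial combination of the $\bar b_m$ would be holonomic, contrary to Lemma 5.1. So every $a_m$ lies in $\mathcal O$, and (6) shows that $\bar y-\sum_m\bar a_m\bar b_m$ is holonomic.

On the other hand, $\bar y$ is a constant plus a combination of the $g(|v_{ij}|)$ with nonzero coefficients. By Lemma 3.5, the $|v_{ij}|$ are distinct members of $U$. Lemma 5.1 forces each of them to be the limit of an active $u_j$. This proves the claim for layer $i$, and supplies the hypothesis for the next step. □

*Proof of Theorem 5.1:* It suffices to treat rational $\eta$. Let $A(\mathbf w,\epsilon)$ be the set of $\mathbf x$ at which $|y_{\mathbf w}-f|<\epsilon$ but the stated agreement fails.

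If the captured $(W+1)$-tuples had positive measure, Lemma 3.1 would give an approximating family in which the agreement fails on the whole arc for every $\epsilon$. This contradicts Lemma 5.2. So for almost all inputs, no $W+1$ of the samples are captured. Each such subset has an $\epsilon$ for which no $A(\mathbf w,\epsilon)$ contains it. Take the least of these finitely many values. □

### B. Generalization Performance

The function $f$ is unchanged if we permute the neurons of a hidden layer. It is also unchanged if we negate a net input and compensate by $g(-u)=1-g(u)$. Let $\Gamma$ be the finite set of weight vectors obtained from the teacher by these operations.

*Theorem 5.2:* Let the student have the teacher's architecture, with all $W$ weights and biases adjustable, and let $N\ge W+1$. For almost all inputs, every sequence of weight vectors whose training error tends to zero approaches $\Gamma$. In particular, its outputs converge to $f$ uniformly on compact subsets of $\mathbf R^n$.

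*Proof:* Fix a rational $\eta>0$. Let $A(\mathbf w,\epsilon)=\{\mathbf x:|y_{\mathbf w}-f|<\epsilon\}$ if $\operatorname{dist}(\mathbf w,\Gamma)\ge\eta$, and let it be empty otherwise. We must show that the captured tuples form a null set. If not, Lemma 3.1 gives an approximating family that stays at distance at least $\eta$ from $\Gamma$.

By Lemma 3.5, the net inputs of one layer of the teacher are distinct up to sign. The widths are equal, so the matching in Lemma 5.2 is a bijection. Hence some member of $\Gamma$ has net inputs equal to the limits of the student's, neuron by neuron.

Consider any hidden or output neuron. The constant $1$ and the limits of its incoming signals are linearly independent over $\mathbf R$. For the first layer this follows from the form of the arc, and for later layers from Lemma 3.4. If one of its weights or its bias diverged, normalizing would give a nontrivial real relation among these functions. So they all converge. By the same independence, their limits are the parameters of that member of $\Gamma$, which is a contradiction. □

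Huang [1] identified a tradeoff in his network between interpolation accuracy and generalization, because its weights grow as the error shrinks. Theorem 5.2 shows that a network of the teacher's architecture has no such tradeoff once the samples outnumber the weights. A small enough training error itself keeps the weights bounded.

## VI. Conclusion

For samples of a nonresonant sigmoid teacher, learned with arbitrarily small error by a sigmoid student, we have proved the following.

1. The student either has at least one adjustable weight per sample or has room for the teacher, layer by layer. This also holds for every other activation of order one.
2. In fixed input dimension, the smaller of the teacher and Huang's network is optimal up to a constant factor among networks of all depths. With enough samples, the teacher is exactly optimal.
3. A student of the teacher's depth reproduces the teacher's hidden neurons at all but $W$ samples. With the teacher's architecture, $W+1$ samples force its weights to converge to the teacher's, up to symmetries.

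The proofs do not estimate how small the error must be. Some restriction on accuracy is unavoidable, since a teacher can be compressed at a fixed tolerance [23]. It remains open how many digits of accuracy are needed before a student must either copy or memorize.
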